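\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\ttau}{\widetilde{\tau}}
\newcommand{\Tave}{T_{\mathrm{ave}}}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\tmax}{\widehat{t}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Rate, Duality, and\\ Random Access in Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the rate of a linear code limits random access when encoded symbols are drawn uniformly, with replacement, until a requested information symbol can be decoded. Uncoded storage of $k$ symbols needs $k$ draws in expectation. Over every finite field, and with the dimension unrestricted, we prove that the largest fraction of these draws that a linear encoder of rate at least $R$ can save lies between $0.06(1-R)^2$ and $\frac23(1-R)^2$, both for the average and for the worst request. For the average request, the ratio of this fraction to $(1-R)^2$ converges as $R\to1$. Its limit is exactly the largest fraction that can be saved with no constraint on the rate, a number between $0.213$ and $0.215$. The two regimes are linked by code duality, and non-systematic encoders are handled by a concavity property of matroid rank. We also obtain an explicit bound for every length and dimension: at rate $1/2$, every linear encoder needs more than $0.895k$ draws on average.
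\end{abstract}

\section{Introduction}
In the coded coupon collector problem, $k$ information symbols are encoded into $n$ symbols, and a reader draws encoded symbols uniformly at random until it can decode what it wants. The model was proposed in~\cite{cover} for DNA-based storage, where the draws are sequencing reads and $n$ measures the cost of synthesis. In the random access version, the reader wants a single information symbol. Without coding this takes $k$ draws in expectation. The basic question is how many of them can be saved at a given rate $R=k/n$; see~\cite{cover} and \cite[Problem~2]{wang}.

The question is best understood at low rates. Boruchovsky et al.~\cite{first} reached $(\pi^2/12+o(1))k$ draws using columns of weight at most two. Hofmeister, Bitar, and Yaakobi~\cite{fountain} reached about $0.7869k$ using LT codes, and proved an asymptotic lower bound of $\pi k/4$ for fully symmetric binary codes under peeling decoding. Bar-Lev, Elishco, and Gabrys~\cite{symmetric} extended that bound to optimal decoding of symmetric ensembles with bounded column weights.

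Less is known at the rates that one would use for storage. At rate $1/2$, a construction from~\cite{cover} needs asymptotically at most about $0.9456k$ draws~\cite{geometry}. For large $k$, the rate-dependent lower bound of~\cite{cover}, divided by $k$, tends to $1/R+(1-R)R^{-2}\ln(1-R)$. This is about $0.614$ at $R=1/2$ and $0.827$ at $R=0.9$. Wang and Yaakobi~\cite{wang} sharpened the bounds of~\cite{cover} and showed that nothing can be saved when $n=k+1$.

A separate line of work considers the recovery times of all $n$ codeword coordinates. Gruica et al.~\cite{gruica} proved that their expectations average to $k$, and called a code \emph{recovery balanced} when they are all equal. Since no coordinate needs more than $n$ draws in expectation, it follows that a systematic encoder saves at most $(n-k)^2/k$ draws on average. Bar-Lev, L\'opez, Matthews, and Salizzoni~\cite{matroidal} used matroids to show that the expectations of a coordinate in a code and in its dual add up to $n$, so that duality preserves balance.

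In this paper, we apply duality to the unbalanced codes, which are the ones that can save draws under a systematic encoding. Let $t_q(R)$ be the infimum of the expected number of draws, averaged over the requests and divided by $k$, among all linear encoders over $\F_q$ of any dimension and of rate at least $R$. Our main result (Theorem~\ref{thm:limit}) is that
\begin{equation}\label{eq:main}
 \lim_{R\to1}\frac{1-t_q(R)}{(1-R)^2}=1-t_q(0).
\end{equation}
Thus one constant governs both the high-rate problem and the problem with no rate constraint. We show that it is at most $1-\pi/4<0.215$, and the numerically optimized codes of~\cite{fountain} show that it exceeds $0.213$.

We also give a lower bound that holds for every linear encoder at every length (Theorem~\ref{thm:bound}). It shows that the average request needs more than $0.895k$ draws at rate $1/2$ and more than $0.994k$ at rate $0.9$. Together with a construction, it determines the order of the best saving at all rates: the saved fraction lies between $0.06(1-R)^2$ and $\frac23(1-R)^2$, even for the worst request. For the worst request and $R\to1$, we narrow these two constants to $1-\pi^2/12$ and $1-\pi/4$.

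For systematic encoders, \eqref{eq:main} follows quickly from the identities of~\cite{gruica,matroidal}. The difficulty lies with arbitrary encoders, whose information symbols are not codeword coordinates. We treat them by interpolating between drawing encoded symbols and revealing information symbols. The calculation adapts an idea of Dughmi, Roughgarden, and Yan~\cite{dry}, who used parallel classes to prove that the expected rank of a Poisson sample is concave in the sampling intensities. We add an integrality argument, which makes the resulting inequality sensitive to the rate. Randomly revealed information symbols are also used in~\cite{symmetric}.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:concave} proves the concavity property, and Section~\ref{sec:bound} deduces the lower bound. Section~\ref{sec:dual} proves~\eqref{eq:main}. Section~\ref{sec:worst} gives the constructions for the worst request.

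\section{Notation and Definitions}\label{sec:def}

We fix a prime power $q$, and write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$. The unit vectors of $\F_q^k$ are $e_1,\ldots,e_k$.

\subsection{Linear Encoders and Random Access}

An \emph{encoder} is a matrix $G\in\F_q^{k\times n}$ of rank $k\ge1$. Its columns are $g_1,\ldots,g_n$, its row space is the code $\code$, and its rate is $R=k/n$. It is \emph{systematic on} a $k$-set $B\subseteq[n]$ if the columns indexed by $B$ are the unit vectors.

Columns are drawn independently and uniformly. Let $\tau_i(G)$ be the number of draws until their span contains $e_i$, and let $\ttau_j(\code)$ be the number until it contains $g_j$.

\begin{definition}
Let $\Tave(G)$ and $\Tmax(G)$ be the average and the maximum of $\E[\tau_i(G)]$ over $i\in[k]$. The \emph{total saving} of $G$ is
\[
 \sigma(G)=\sum_{i=1}^k\bigl(k-\E[\tau_i(G)]\bigr)
 =k^2\Bigl(1-\frac{\Tave(G)}{k}\Bigr).
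\]
For $0\le R<1$, set
\[
 t_q(R)=\inf_G\frac{\Tave(G)}{k},\qquad
 \tmax_q(R)=\inf_G\frac{\Tmax(G)}{k},
\]
where $G$ runs over the encoders over $\F_q$ of all dimensions and of rate at least $R$.
\end{definition}

The identity matrix shows that $t_q(R)\le\tmax_q(R)\le1$. The matrices of~\cite{fountain} have entries $0$ and $1$ and are decoded by peeling, which works over any field. They give $t_q(0)<0.787$. We use this numerical value only for the figure $0.213$.

\begin{proposition}\label{prop:known}
Let $\code$ be an $[n,k]_q$ code.
\begin{enumerate}
 \item[(a)] $\sum_{j=1}^n\E[\ttau_j(\code)]=kn$ \cite[Theorem~1]{gruica}.
 \item[(b)] $\E[\ttau_j(\code)]+\E[\ttau_j(\code^\perp)]=n$ for every $j\in[n]$ \cite[Lemma~2 and Theorem~1]{matroidal}.
\end{enumerate}
\end{proposition}

Part (b) includes the case where coordinate $j$ vanishes on one of the two codes, since the two terms are then $0$ and $n$.

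\subsection{Matroids and Random Subsets}

We follow~\cite{oxley}. Rank and closure are denoted by $\rk$ and $\cl$, the dual of a matroid $K$ by $K^*$, and the column matroid of $G$ by $M[G]$. Minors and duals of $\F_q$-representable matroids are $\F_q$-representable. If $S$, $T$, and $\{j\}$ partition the ground set of $K$, then \cite[Lemma~1]{matroidal}
\begin{equation}\label{eq:complement}
 j\in\cl_K(S)\iff j\notin\cl_{K^*}(T).
\end{equation}

For an element $j$ of $K$, let $h_j^K(y)$ be the probability that $j\notin\cl_K(S)$, where $S$ contains each element other than $j$ independently with probability $y$. This function is nonincreasing in $y$.

\begin{lemma}\label{lem:integral}
Let $x\in\F_q^k$. Omit each column of $G$ independently with probability $c$, and let $F(c)$ be the probability that the remaining columns do not span $x$. The expected number of draws needed to span $x$ is $n\int_0^1F(c)\,dc/c$. In particular,
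\begin{equation}\label{eq:area}
 \E[\ttau_j(\code)]=n\int_0^1h_j^{M[G]}(y)\,dy .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Make the draws at the times of a Poisson process of rate $n$. The expected number of draws is then $n$ times the expected waiting time. At time $s$, each column is missing independently with probability $e^{-s}$, so the expected waiting time is $\int_0^\infty F(e^{-s})\,ds$. Substitute $c=e^{-s}$. For $x=g_j$ we have $F(c)=c\,h_j^{M[G]}(1-c)$.
\end{IEEEproof}

Through~\eqref{eq:area}, Proposition~\ref{prop:known} corresponds to the area and duality properties of EXIT functions on the erasure channel~\cite{exit}.

\section{A concavity property of the rank}\label{sec:concave}

Fix an encoder $G$, and let $M$ be the column matroid of $[\,G\mid I_k\,]$. Its ground set is a disjoint union $E\cup X$, where $E$ indexes the columns of $G$ and $X$ those of $I_k$. We call the elements of $E$ \emph{columns} and the elements of $X$ \emph{targets}. The set $E$ spans $M$, and $X$ is a basis.

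For $A\subseteq E\cup X$, put
\[
 a(A)=|E\setminus\cl(A)|,\qquad b(A)=|X\setminus\cl(A)|.
\]
The sets $\cl(A\cup\{e\})\setminus\cl(A)$ with $e\notin\cl(A)$ partition the complement of $\cl(A)$. They are the parallel classes of the contraction $M/A$, and we call them the \emph{classes of $A$}. A superset of $A$ spans either all of such a class or none of it.

Let $A_{u,v}$ be the random set that omits each column with probability $u$ and each target with probability $v$, independently. Lemma~\ref{lem:integral} and Proposition~\ref{prop:known}(a) give
\begin{equation}\label{eq:ab}
\begin{aligned}
 n\int_0^1\E[a(A_{c,1})]\,\frac{dc}{c}&=kn,\\
 n\int_0^1\E[b(A_{c,1})]\,\frac{dc}{c}&=k\,\Tave(G).
\end{aligned}
\end{equation}
The expectation of a set function $\varphi$ is affine in the omission probability of each single element. Hence, with $A=A_{u,v}$,
\begin{equation}\label{eq:derivative}
\begin{aligned}
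 u\,\partial_u\E[\varphi(A)]&=\E\sum_{e\in E}\bigl(\varphi(A)-\varphi(A\cup\{e\})\bigr),\\
 v\,\partial_v\E[\varphi(A)]&=\E\sum_{e\in X}\bigl(\varphi(A)-\varphi(A\cup\{e\})\bigr).
\end{aligned}
\end{equation}

\begin{definition}
Let $\lambda\ge0$ be an integer. Give each column weight $1$ and each target weight $-\lambda$, and write $w(P)$ for the total weight of a set $P$. With $A=A_{u,v}$ and $u>0$, define
\begin{align*}
 \rho(u,v)&=\E[\rk(A)],\\
 D_\lambda(u,v)&=u^{-1}\,\E[a(A)-\lambda b(A)],\\
 Q_\lambda(u,v)&=\E\sum_P w(P)\bigl(w(P)-1\bigr),
\end{align*}
where $P$ runs over the classes of $A$.
\end{definition}

Since $w(P)$ is an integer, $Q_\lambda\ge0$. The next lemma therefore says that $\rho$ is concave along a family of curves.

\begin{lemma}\label{lem:concave}
Fix $0<c<1$. Along the curve $v=(c/u)^\lambda$, $c\le u\le1$, we have
\begin{equation}\label{eq:monotone}
 \frac{d\rho}{du}=-D_\lambda,\qquad
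 \frac{dD_\lambda}{du}=\frac{Q_\lambda}{u^2}\ge0.
\end{equation}
Consequently,
\begin{multline}\label{eq:tangent}
 \rho(c,1)-k(1-c^\lambda)=(1-c)D_\lambda(c,1)\\
 +\int_c^1\frac{1-u}{u^2}\,Q_\lambda\bigl(u,(c/u)^\lambda\bigr)\,du .
\end{multline}
\end{lemma}

\begin{IEEEproof}
Along the curve, $u\,\frac{d}{du}=u\,\partial_u-\lambda v\,\partial_v$. By~\eqref{eq:derivative},
\[
 u\frac{d}{du}\E[\varphi(A)]
 =\E\sum_{e\in E\cup X}w(e)\bigl(\varphi(A)-\varphi(A\cup\{e\})\bigr).
\]
For $\varphi=\rk$, the right side is $-\E[a(A)-\lambda b(A)]=-uD_\lambda$. This is the first identity.

Now take $\varphi=a-\lambda b$, so that $\varphi(A)=\sum_Pw(P)$. Adding an element of $\cl(A)$ does not change $\varphi$, while adding an element of a class $P$ lowers it by $w(P)$. Therefore
\[
 u\frac{d}{du}(uD_\lambda)=\E\sum_Pw(P)^2 .
\]
Subtracting $uD_\lambda=\E\sum_Pw(P)$ gives the second identity.

Finally, $\rho(1,c^\lambda)=k(1-c^\lambda)$ because $X$ is independent. So the left side of~\eqref{eq:tangent} equals $\int_c^1D_\lambda\,du$, and integration by parts gives the right side.
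\end{IEEEproof}

\section{A lower bound at every rate}\label{sec:bound}

For $\mu>0$, define the finite sum
\[
 \Psi(\mu)=\sum_{j\ge1}\frac{(1-j\mu)_+^{\,j+1}}{j(j+1)}.
\]

\begin{theorem}\label{thm:bound}
For every encoder $G$ of rate $R$ and every $\mu>0$,
\[
 \frac{\Tave(G)}{k}\ge\frac{1+\mu-\Psi(\mu)}{R}-\frac{\mu}{R^2}.
\]
\end{theorem}

\begin{IEEEproof}
Write $p=1-c$, $f(p)=\rho(c,1)$, and $\beta(p)=\E[b(A_{c,1})]/c$. By~\eqref{eq:derivative}, $f'(p)=\E[a(A_{c,1})]/c$, so $D_\lambda(c,1)=f'(p)-\lambda\beta(p)$. Dropping the integral in~\eqref{eq:tangent} gives, for every integer $\lambda\ge0$,
\begin{equation}\label{eq:pointwise}
 \lambda p\,\beta(p)\ge k(1-c^\lambda)-\bigl(f(p)-pf'(p)\bigr).
\end{equation}
Write $p/\mu=\ell+\alpha$ with $\ell$ an integer and $0\le\alpha<1$. Combine the cases $\lambda=\ell$ and $\lambda=\ell+1$ of~\eqref{eq:pointwise} with weights $1-\alpha$ and $\alpha$, and multiply by $\mu/p^2$. We obtain
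\begin{equation}\label{eq:beta}
 \beta(p)\ge k\,\kappa(p)-\mu\,\frac{f(p)-pf'(p)}{p^2},
\end{equation}
where
\begin{equation}\label{eq:kappa}
 \kappa(p)=\frac{\mu}{p^2}\bigl(1-c^\ell(1-\alpha p)\bigr).
\end{equation}
Using $1-c^\ell=p\sum_{j<\ell}c^j$ and then summing by parts,
\begin{align*}
 \kappa(p)&=\frac1p\sum_{j\ge0}c^j\bigl((p-j\mu)_+-(p-(j+1)\mu)_+\bigr)\\
 &=1-\sum_{j\ge1}(1-p)^{j-1}(p-j\mu)_+ .
\end{align*}
Hence $\int_0^1\kappa(p)\,dp=1-\Psi(\mu)$. Also, $f$ is a polynomial with $f(0)=0$, $f(1)=k$, and $f'(0)\le n$, so
\[
 \int_0^1\frac{f(p)-pf'(p)}{p^2}\,dp=f'(0)-f(1)\le n-k.
\]
Integrating~\eqref{eq:beta} and applying~\eqref{eq:ab} yields
\[
 k\,\Tave(G)\ge n\bigl(k(1-\Psi(\mu))-\mu(n-k)\bigr).
\]
Division by $k^2$ completes the proof.
\end{IEEEproof}

\begin{corollary}\label{cor:bound}
Let $G$ be an encoder of rate $R$.
\begin{enumerate}
 \item[(a)] $\Tave(G)\ge\pi k/4$. Hence $t_q(0)\ge\pi/4$.
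 \item[(b)] If $R\ge2/3$, then
 \[
  1-\frac{\Tave(G)}{k}\le\frac{2R-1}{2R^3}\,(1-R)^2.
 \]
 \item[(c)] At every rate, $1-\Tave(G)/k\le\frac23(1-R)^2$.
 \item[(d)] If $R=1/2$, then $\Tave(G)>0.895k$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
In~\eqref{eq:kappa} we have $c^\ell(1-\alpha p)\le e^{-p^2/\mu}$. Thus
\[
 1+\mu-\Psi(\mu)\ge\int_0^\infty\frac{\mu}{p^2}\bigl(1-e^{-p^2/\mu}\bigr)\,dp=\sqrt{\pi\mu},
\]
where the term $\mu$ on the left accounts for the range $p>1$. The choice $\mu=\pi R^2/4$ gives (a).

For (b), take $\mu=2-1/R$. Then $1/2\le\mu\le1$, so $\Psi(\mu)=(1-\mu)^2/2$, and Theorem~\ref{thm:bound} reduces to the stated bound.

The quantity $1+\mu-\Psi(\mu)$ exceeds $1.218$ at $\mu=2/5$ and $0.9475$ at $\mu=1/4$. The second value gives (d).

Part (c) follows from (a) when $R\le2/5$. It follows from (b) when $R\ge2/3$, since $(2R-1)/(2R^3)\le16/27$. In the remaining range put $x=1/R$. It suffices to find $\mu$ with
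\[
 \tfrac23(1-1/x)^2-1+\bigl(1+\mu-\Psi(\mu)\bigr)x-\mu x^2\ge0 .
\]
The left side is concave for $x\ge3/2$. With $\mu=2/5$ it is positive at $x=3/2$ and $x=2$, and with $\mu=1/4$ it is positive at $x=2$ and $x=5/2$.
\end{IEEEproof}

\begin{remark}
The proofs of Theorem~\ref{thm:bound} and Corollary~\ref{cor:bound} use neither symmetry nor representability. They apply to any matroid with a spanning set $E$ and a basis $X$. The bound is not exact at every length: for $n=k+1$ it is weaker than that of~\cite{wang}, by less than $1/(2k)$ draws.
\end{remark}

\section{Duality and the high-rate limit}\label{sec:dual}

Throughout this section, $r=n-k\ge1$ denotes the redundancy and $t_0=t_q(0)$. We begin with systematic encoders.

\begin{proposition}\label{prop:saving}
Let $G$ be systematic on $B$, and let $H$ be a generator matrix of $\code^\perp$ that is systematic on $[n]\setminus B$. Then $\sigma(G)=\sigma(H)$.
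\end{proposition}

\begin{IEEEproof}
Such an $H$ exists because $[n]\setminus B$ is a basis of $M[G]^*$. By the two parts of Proposition~\ref{prop:known},
\begin{align*}
 \sum_{j\in B}\E[\ttau_j(\code)]
 &=kn-\sum_{j\notin B}\bigl(n-\E[\ttau_j(\code^\perp)]\bigr)\\
 &=k^2-r^2+\sum_{j\notin B}\E[\ttau_j(\code^\perp)].
\end{align*}
The first sum is $k^2-\sigma(G)$, and the last is $r^2-\sigma(H)$.
\end{IEEEproof}

Since $H$ has dimension $r$, every systematic encoder satisfies $\sigma(G)\le(1-t_0)r^2$. We now show that, at high rate, the same bound holds asymptotically for all encoders.

\begin{theorem}\label{thm:high}
Every encoder $G$ over $\F_q$ of rate $R<1$ satisfies
\[
 \sigma(G)\le\bigl(1-t_0+7(1-R)^{1/6}\bigr)\,r^2 .
\]
\end{theorem}

The proof shows that an encoder with $\sigma(G)\ge0$ becomes almost systematic once a small random set is contracted. We then dualize, but only during the final stage of sampling, when the exceptional targets cost little. This requires a truncated form of the inequality that defines $t_0$.

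\begin{lemma}\label{lem:truncated}
Let $K$ be an $\F_q$-representable matroid with at most $n$ elements, and let $J$ be an independent set of $K$. Let $\eps>0$ and $0<\theta<1$, and suppose that $y_0=2\eps/\theta<1$. Then
\[
 \sum_{j\in J}\int_0^{y_0}h_j^K(y)\,dy\ge(1-\theta)\,t_0\,\bigl(2\eps|J|-\eps^2n\bigr).
\]
\end{lemma}

\begin{IEEEproof}
Write $h_j=h_j^K$ and $J'=\{j\in J:h_j(y_0)\le\theta\}$. Each $j\in J\setminus J'$ contributes at least $\theta y_0=2\eps$ to the left side. Since $t_0\le1$, it suffices to prove the lemma for $J'$, which we may assume to be nonempty.

If the union of two independent samples does not span $j$, then neither sample does. Hence
\[
 h_j\bigl(1-(1-y_0)(1-y)\bigr)\le h_j(y_0)\,h_j(y).
\]
For $j\in J'$, integrating over $y$ gives $\int_{y_0}^1h_j\le\theta\int_0^1h_j$, and so $\int_0^{y_0}h_j\ge(1-\theta)\int_0^1h_j$.

Take a matrix representing $K$, and apply to its columns a linear map onto $\F_q^{|J'|}$ that sends those indexed by $J'$ to the unit vectors. The result is an encoder of dimension $|J'|$. A sample that spans a column of $J'$ also spans its image. Therefore~\eqref{eq:area} and the definition of $t_0$ give
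\[
 \sum_{j\in J'}\int_0^1h_j\ge\frac{t_0|J'|^2}{n}\ge t_0\bigl(2\eps|J'|-\eps^2n\bigr),
\]
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:high}]
Put $\eps=r/n=1-R$ and $\Delta=r^2-\sigma(G)$. We must show that
\begin{equation}\label{eq:goal}
 \Delta\ge(t_0-7\eps^{1/6})\,r^2 .
\end{equation}
We use Lemma~\ref{lem:concave} with $\lambda=1$, and write $D=D_1$ and $Q=Q_1$. By~\eqref{eq:ab}, $n\int_0^1D(c,1)\,dc=kr+\sigma(G)$, so
\begin{equation}\label{eq:Delta}
 \frac{\Delta}{n}=\int_0^1\bigl(r-D(c,1)\bigr)\,dc .
\end{equation}
Since $\rho(c,1)\le n(1-c)$, equation~\eqref{eq:tangent} gives
\begin{equation}\label{eq:slack}
 r-D(c,1)\ge\int_c^1\frac{(1-u)\,Q(u,c/u)}{(1-c)\,u^2}\,du\ge0 .
\end{equation}
In particular $\Delta\ge0$. As $t_0\le1$, we may therefore assume that $\Delta\le r^2$ and $7\eps^{1/6}<1$. Put $\eta=\eps^{1/3}<1/49$.

\emph{Step 1: choosing a set to contract.} Call a target \emph{exposed} for $A$ if it lies in a class of $A$ that contains no column. Let $z(A)$ be the number of exposed targets, and let $Z(u,v)=\E[z(A_{u,v})]$. A class of $s$ exposed targets has $w(P)(w(P)-1)=s(s+1)\ge2s$. Hence $Q\ge2Z$.

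Integrate~\eqref{eq:slack} over $c$ and substitute $c=uv$. By~\eqref{eq:Delta},
\[
 \int_0^1\!\!\int_0^1\frac{2(1-u)}{u(1-uv)}\,Z(u,v)\,dv\,du\le\frac{\Delta}{n}\le\eta^3r .
\]
If $1-2\eta\le u\le1-\eta\le v\le1$, then $1-uv\le2(1-u)$, and the coefficient of $Z$ is at least $1$. We can thus choose first $u_0\in[1-2\eta,1-\eta]$ and then $v_0\in[1-\eta,1]$ so that
\begin{equation}\label{eq:Z}
 \int_{1-\eta}^1Z(u_0,v)\,dv\le\eta^2r,\qquad Z(u_0,v_0)\le\eta r .
\end{equation}
Let $A_0=A_{u_0,v_0}$.

\emph{Step 2: the redundancy after contraction.} Define
\[
 \nu(A)=a(A)-\bigl(k-\rk(A)\bigr).
\]
If $A\subseteq E$, then $\cl(A)$ contains at least $\rk(A)$ columns, so $\nu(A)\le r$. For any $A$, adding an element of a class $P$ changes $\nu$ by $1-|P\cap E|$. So adding an exposed target raises $\nu$ by one, and adding any other target does not raise it. By~\eqref{eq:derivative}, $v\,\partial_v\E[\nu(A_{u_0,v})]\ge-Z(u_0,v)$. With~\eqref{eq:Z}, this gives
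\begin{equation}\label{eq:nu}
 \E[\nu(A_0)]\le r+\int_{v_0}^1\frac{Z(u_0,v)}{v}\,dv\le(1+\eta)r .
\end{equation}

\emph{Step 3: passing to the dual.} Condition on $A_0$. Let $N$ be the restriction of $M/A_0$ to $E_0=E\setminus\cl(A_0)$. It has rank $k-\rk(A_0)$, because $E$ spans $M$.

Choose a basis of $M/A_0$ consisting of targets. Discard its exposed members, and replace each of the others by a column in the same class. This gives an independent set $B_1$ of $N$, which we extend to a basis $B$. Then $|B\setminus B_1|\le z(A_0)$, and $J=E_0\setminus B$ is a basis of $N^*$ with $|J|=\nu(A_0)$.

Let $0<y\le1$, and let $S\subseteq E$ omit each column independently with probability $y$. Put $A=A_0\cup S$. Each column of $B_1$ is paired with its own target, and $A$ spans both or neither. Hence $a(A)-b(A)$ is at most the number of columns of $(B\setminus B_1)\cup J$ outside $\cl(A)$. A column of $B\setminus B_1$ is outside $\cl(A)$ with probability at most $y$. By~\eqref{eq:complement}, a column $j\in J$ is outside $\cl(A)$ with probability $y(1-h_j^{N^*}(y))$.

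Without the conditioning, $A$ is distributed as $A_{u_0y,v_0}$. Therefore
\begin{equation}\label{eq:late}
 u_0D(u_0y,v_0)\le\E\Bigl[z(A_0)+\nu(A_0)-\sum_{j\in J}h_j^{N^*}(y)\Bigr].
\end{equation}

\emph{Step 4: the final stage of sampling.} Put
\[
 \theta=3\sqrt\eta,\qquad y_0=2\eps/\theta,\qquad t_1=(1-\theta)t_0,
\]
and note that $\theta<1$ and $y_0<1$. Let $c_0=u_0v_0y_0$, so that $c_0\ge(1-3\eta)y_0$.

For $c=u_0v_0y$, the points $(c,1)$ and $(u_0y,v_0)$ lie on the curve $uv=c$. Thus $D(c,1)\le D(u_0y,v_0)$ by~\eqref{eq:monotone}. Integrate~\eqref{eq:late} over $0<y\le y_0$, and apply Lemma~\ref{lem:truncated} to $N^*$ and $J$. Since $\eps^2n=\eps r$, we get
\begin{multline*}
 \frac1{v_0}\int_0^{c_0}D(c,1)\,dc\le y_0\,Z(u_0,v_0)\\
 +(y_0-2\eps t_1)\,\E[\nu(A_0)]+t_1\eps r .
\end{multline*}
Here $y_0\ge2\eps t_1$, so all three terms on the right are nonnegative. Using $v_0\le1$, \eqref{eq:Z}, and~\eqref{eq:nu}, we conclude that
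\[
 \int_0^{c_0}D(c,1)\,dc\le(1+2\eta)y_0r-t_1\eps r .
\]
The integrand of~\eqref{eq:Delta} is nonnegative by~\eqref{eq:slack}, so
\[
 \frac{\Delta}{n}\ge rc_0-\int_0^{c_0}D(c,1)\,dc\ge t_1\eps r-5\eta y_0r .
\]
Dividing by $\eps r=r^2/n$ gives
\[
 \frac{\Delta}{r^2}\ge t_0-\theta-\frac{10\eta}{\theta}\ge t_0-7\sqrt\eta,
\]
which is~\eqref{eq:goal}.
\end{IEEEproof}

The main result now follows.

\begin{theorem}\label{thm:limit}
For every prime power $q$,
\[
 \lim_{R\to1}\frac{1-t_q(R)}{(1-R)^2}=1-t_q(0)\le1-\frac\pi4 .
\]
\end{theorem}

\begin{IEEEproof}
The inequality is Corollary~\ref{cor:bound}(a). An encoder of rate one has $\sigma(G)\le0$ by Corollary~\ref{cor:bound}(b). Applying Theorem~\ref{thm:high} to all other encoders of rate at least $R$ gives
\[
 1-t_q(R)\le\bigl(1-t_0+7(1-R)^{1/6}\bigr)\frac{(1-R)^2}{R^2}.
\]
So the limit superior is at most $1-t_0$.

Conversely, fix any encoder $G_0\in\F_q^{m\times n_0}$. Let $G_L$ consist of $I_m$ followed by $L$ copies of $G_0$. A reader may ignore the draws from $I_m$, so Wald's identity gives
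\[
 \Tave(G_L)\le\Bigl(1+\frac{m}{Ln_0}\Bigr)\Tave(G_0).
\]
By Proposition~\ref{prop:saving}, the dual code has an encoder of dimension $Ln_0$, rate $Ln_0/(Ln_0+m)$, and total saving $\sigma(G_L)$. Take the least $L\ge1$ for which this rate is at least $R$. Then
\[
 1-t_q(R)\ge\Bigl(\frac{m}{Ln_0}\Bigr)^2\Bigl(1-\frac{\Tave(G_L)}{m}\Bigr).
\]
As $R\to1$, we have $L\to\infty$ and $m/(Ln_0)\sim1-R$. The limit inferior is therefore at least $1-\Tave(G_0)/m$. The supremum of this quantity over $G_0$ is $1-t_0$.
\end{IEEEproof}

\section{The worst request}\label{sec:worst}

The encoders in the last proof may favor some requests over others. We now give two constructions that serve every request well. The first breaks the balance of a recovery balanced code by appending columns, in the spirit of~\cite{gruica}. It has the layout of local and global parities familiar from locally recoverable codes~\cite{locality}.

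\begin{lemma}\label{lem:local}
Let $m\ge2$, $\gamma_m=(1-1/m)^{m-1}$, and $R_m=(m-1)/(m+\gamma_m)$. Then $\tmax_q(R_m)\le1-(\gamma_m/m)^2$.
\end{lemma}

\begin{IEEEproof}
Let $s$ be a multiple of $m^{m-1}$, and let $k=s(m-1)$. Split the unit vectors into $s$ groups of size $m-1$, and adjoin to each group its sum. Add $\gamma_ms$ \emph{global} columns, chosen independently and uniformly from $\F_q^k$. The resulting encoder $G$ has rate $R_m$.

Put $p_0=1-1/m$, fix $p\in(p_0,1)$, and keep each column independently with probability $p$. A group that loses $i$ columns loses rank $(i-1)_+$. The expected loss per group is $m(1-p)-1+p^m$. It decreases in $p$ and equals $\gamma_mp_0$ at $p_0$. By the law of large numbers, with probability tending to one as $s\to\infty$, the number of kept global columns exceeds the total loss by $\Omega(s)$.

For any $d$ and $i$, a list of $d+i$ uniform vectors fails to span a $d$-dimensional space with probability at most $q^{-i}$. Apply this in the quotient by the span of the kept non-global columns. It shows that the global columns can be fixed so that the kept columns span $\F_q^k$ with probability $1-o(1)$.

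It follows that $h_j^{M[G]}(p)=o(1)$, uniformly over the unit columns $j$. The group of $j$ gives $h_j^{M[G]}(y)\le1-y^{m-1}$ for all $y$. By~\eqref{eq:area},
\[
 \frac{\Tmax(G)}{k}\le\frac1{R_m}\Bigl(p-\frac{p^m}{m}\Bigr)+o(1).
\]
Let $s\to\infty$ and then $p\to p_0$. The right side tends to $(1+\gamma_m/m)(1-\gamma_m/m)$.
\end{IEEEproof}

\begin{theorem}\label{thm:order}
For every prime power $q$ and every $0\le R<1$,
\[
 0.06\le\frac{1-\tmax_q(R)}{(1-R)^2}\le\frac{1-t_q(R)}{(1-R)^2}\le\frac23 .
\]
\end{theorem}

\begin{IEEEproof}
The upper bound follows from Corollary~\ref{cor:bound}(c). For the lower bound, expand
\[
 \ln\gamma_m=-1+\sum_{j\ge1}\frac{1}{j(j+1)m^j}.
\]
This shows that $\gamma_m\le\gamma_2=1/2$. Since $j+1\le2^j$, it also shows that $\ln\gamma_m\ge-1-\ln(1-\frac1{2m})$, that is,
\[
 \frac{\gamma_m}{m}\ge\frac{2}{e(2m-1)} .
\]
Take the least $m\ge2$ with $R_m\ge R$. We claim that $1-R\le3/(2m-1)$. This is trivial for $m=2$, and otherwise it follows from $R>R_{m-1}\ge(m-2)/(m-\frac12)$. Hence $\gamma_m/m\ge\frac{2}{3e}(1-R)$. Since $(\frac2{3e})^2>0.06$, Lemma~\ref{lem:local} completes the proof.
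\end{IEEEproof}

At high rate, duality gives a better constant. We dualize a sparse version of the weight-two construction of~\cite{first}. We use the following result of Lazebnik and Ustimenko~\cite{girth}: for every prime power $d$, there are finite $d$-regular edge-transitive graphs of arbitrarily large girth.

\begin{theorem}\label{thm:worst}
For every prime power $q$, as $R\to1$,
\[
 1-\frac{\pi^2}{12}-o(1)\le\frac{1-\tmax_q(R)}{(1-R)^2}\le1-\frac\pi4+o(1).
\]
\end{theorem}

\begin{IEEEproof}
The upper bound follows from Theorem~\ref{thm:limit}. For the lower bound, let $d\ge3$ be prime, and let $\Gamma$ be a $d$-regular edge-transitive graph on $[k]$ of girth greater than $2\ell+1$. Let $G$ have a column $e_i$ for each vertex $i$ and a column $e_i-e_j$ for each edge $ij$. Its length is $k(d+2)/2$.

Keep each column independently with probability $y>0$. The vector $e_i$ is spanned whenever a path of kept edges joins $i$ to another vertex whose column is kept. The ball of radius $\ell$ around $i$ is a tree, so $h_i^{M[G]}(y)\le\omega_\ell^{\,d}$, where
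\[
 \omega_0=1,\qquad \omega_{s+1}=1-y+y(1-y)\,\omega_s^{\,d-1}.
\]
This sequence decreases to a limit $\omega=\omega(y)<1$ satisfying $\omega\le1-y+y\omega^{d-1}$. Equivalently, $y\le(1+\omega+\cdots+\omega^{d-2})^{-1}$. So, for $0<x<1$, the inequality $\omega(y)^{d-1}>x$ implies
\[
 y\le\frac{1-x^{1/(d-1)}}{1-x}\le\frac{\ln(1/x)}{(d-1)(1-x)} .
\]
Integrating over the level $x$ gives
\[
 \int_0^1\omega(y)^{d-1}\,dy\le\int_0^1\frac{\ln(1/x)\,dx}{(d-1)(1-x)}=\frac{\pi^2}{6(d-1)} .
\]
By~\eqref{eq:area} and dominated convergence, as $\ell\to\infty$,
\[
 \frac{\Tave(G)}{k}\le\frac{\pi^2}{12}\cdot\frac{d+2}{d-1}+o(1).
\]

Let $H$ generate the dual code and be systematic on the edges. It has dimension $kd/2$ and rate $d/(d+2)$. The automorphisms of $\Gamma$ preserve $M[G]$, and hence $M[H]=M[G]^*$. They act transitively on the edges, so $\Tmax(H)=\Tave(H)$ by~\eqref{eq:area}. Proposition~\ref{prop:saving} now gives
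\[
 1-\tmax_q\Bigl(\frac{d}{d+2}\Bigr)\ge\frac{4}{d^2}\Bigl(1-\frac{\pi^2}{12}\cdot\frac{d+2}{d-1}\Bigr).
\]
Given $R$, take the least prime $d\ge3$ with $d/(d+2)\ge R$. By the prime number theorem, $2/d\sim1-R$ as $R\to1$.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:limit} identifies two constants without evaluating them exactly; we know only that $\pi/4\le t_q(0)<0.787$. For the worst request, the constant in Theorem~\ref{thm:worst} is located only between $0.177$ and $0.215$. Our construction needs all non-systematic coordinates of the low-rate code to have the same recovery expectation, which is why it does not use the mixed column weights of~\cite{fountain}.
\end{remark}

\begin{remark}
By Proposition~\ref{prop:saving}, the largest total saving of a systematic encoder over $\F_q$ is the same for the parameters $(n,k)$ and $(n,n-k)$. Theorem~\ref{thm:limit} extends this symmetry to arbitrary encoders at the two ends of the range of rates. We do not know whether it extends to the rates in between. We make no claim about nonlinear codes.
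\end{remark}

\end{document}
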